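# Exponential Lower Bounds on Proofs for Causal Models with Unique Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern gave a complete axiomatization of counterfactuals for causal models in which every intervention has a unique solution. It is shown here that proofs from these axioms can be forced into nearly exhaustive search. With $n$ variables of $q$ values each, there are $(q+1)^n$ interventions. For every fixed $q\ge2$, there is a valid formula with $O(n^2)$ atoms, setting at most three variables at a time, all of whose proofs have at least $(q+1)^{n-O(\sqrt n)}$ lines. The base $q+1$ is optimal. A bound of $q^{n-O(\sqrt n)}$ survives the addition of all valid axioms that mention up to $n-O(\sqrt n)$ interventions. Exponential bounds also hold for refuting conjunctions in the Galles–Pearl language and, if $q\ge3$, for formulas that set only two variables at a time. Valid formulas that set one variable at a time have short proofs.

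## 1 INTRODUCTION

A completeness theorem guarantees that every valid piece of causal reasoning can be carried out from the axioms. Its usefulness to a reasoner depends on two further matters:

- how long the derivation has to be, and
- whether it has to consider experiments much more elaborate than those under discussion.

Building on Galles and Pearl [1998], Halpern [1998] proved that a system $\mathrm{AX}_{\rm uniq}$ is complete for the class $\mathcal T_{\rm uniq}$ of structural-equation models, possibly with feedback, in which every intervention has exactly one solution. His proof recovers the equations from interventions on all variables but one, and then works through every smaller intervention. He also showed that, for this class, the *variables* that a formula does not mention can be discarded. One might hope to discard most of the unmentioned *interventions* too. The system admits every propositional tautology as an axiom, so this would give short proofs.

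I show that it cannot be done. Say that a formula has *order* $k$ if each of its interventions sets at most $k$ variables. For $n$ variables with a fixed number $q\ge2$ of values, the results are these:

1. Some valid formula of order 3 with $O(n^2)$ atoms needs $(q+1)^{n-O(\sqrt n)}$ lines. Its proofs must use interventions on all but $O(\sqrt n)$ variables. Every valid formula has a proof of $O(n^2(q+1)^n)$ lines.
2. If $q\ge3$, exponential length and interventions on $\Omega(n)$ variables are needed already at order 2. At order 1, $O(n^2)$ lines of order 1 suffice.
3. Some unsatisfiable conjunction of $O(n^2)$ atoms of order 3 needs $2^{\Omega(n)}$ lines to refute.
4. Exponential length and large interventions remain necessary in every sound system whose nonlogical axioms each mention a bounded number of interventions, with modus ponens as the rule.

The bounds are unconditional. I know of no earlier lower bound on proof length for this logic. Halpern and Peters [2022] axiomatize generalized models whose signatures restrict the allowed interventions. Dörfler et al. [2024] prove hardness of satisfiability for richer, probabilistic languages.

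For $q=2$, the models in $\mathcal T_{\rm uniq}$ are the unique sink orientations of Szabó and Welzl [2001]. Bosshard and Gärtner [2017] study orientations that fail this condition only on the whole cube. Borzechowski and Weber [2023] show that completing a partial orientation is PSPACE-hard. Their input is a circuit that can prescribe exponentially many equation values, whereas the formulas below describe only $O(n)$ small experiments.

Several tools are borrowed. Retiling a box generalizes the face replacement of Schurr and Szabó [2004], and the use of blocks resembles the substitutions of Lagarias and Shor [1992]. The binary case of Example 3.1 is a known nonextendible cube packing, also called the Shifts product basis [Bennett et al. 1999; Dutour, Itoh, and Poyarkov 2005]. The guard variables are analogous to relativization in proof complexity [Dantchev and Riis 2003].

Section 2 sets up the logic and a geometric description of its models. Section 3 gives the lower bounds, Section 4 the upper bounds, and Section 5 some open questions. The longer proofs are in the appendix.

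## 2 SYNTAX AND SEMANTICS

**Causal Models** The signature has $n$ endogenous variables, each with range $\{0,\dots,q-1\}$, and no exogenous variables. A model gives each variable an equation expressing its value as a function of the other variables.

A *state* assigns values to all variables. An *intervention* $p$ assigns values to some of them, and its *order* $|p|$ is the number that it sets. I treat both as sets of assignments. A state $s$ *solves* $p$ if $p\subseteq s$ and $s$ satisfies the equation of every variable not set by $p$. A model $T$ is in $\mathcal T_{\rm uniq}$ if every $p$ has exactly one solution, written $T(p)$.

**Syntax** The atom $[p](X=x)$ is true in $T$ if $T(p)$ gives $X$ the value $x$. Formulas are Boolean combinations of atoms. The Galles–Pearl language $\mathcal L_{\rm GP}$ consists of the conjunctions of atoms. For a partial assignment $r$, the conjunction $[p]r$ says that $r\subseteq T(p)$. Throughout, *valid* means true in all of $\mathcal T_{\rm uniq}$.

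**Axioms** The system $\mathrm{AX}_{\rm uniq}$ has modus ponens, all propositional tautologies, and the following schemes.

C1. $[p](X=x)\Rightarrow\neg[p](X=x')$, for $x\ne x'$.

C2. $\bigvee_x[p](X=x)$.

C3. $[p](W=w)\wedge[p](Y=y)\Rightarrow[p,W\leftarrow w](Y=y)$.

C4. $[p,X\leftarrow x](X=x)$.

C5. $[p,W\leftarrow w](Y=y)\wedge[p,Y\leftarrow y](W=w)\Rightarrow[p](Y=y)$, for $W\neq Y$.

Call a system *$m$-local* if it consists of modus ponens, the tautologies, and any set of valid formulas that each mention at most $m$ distinct interventions. These last formulas are its *nonlogical* axioms. Thus $\mathrm{AX}_{\rm uniq}$ is 3-local.

**Tiles** For a state $s$ and $p\subseteq s$, the *tile* with *base* $p$ and *top* $s$ is the set of interventions
$$\langle p,s\rangle=\{r:p\subseteq r\subseteq s\}.$$
Its order is $|p|$. I write $\underline\tau$ for the base of $\tau$. Two tiles meet exactly when the base of each is contained in the top of the other.

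A *packing* is a set of pairwise disjoint tiles. A packing with union $A$ is a *tiling of $A$*, and $A$ is then *tileable*. A *full tiling* covers all interventions.

Disjoint unions of tileable sets are tileable, as are products over disjoint sets of variables. For a single variable, write $*$ for "not set". Its tiles are $\{v\}$ and $\{*,v\}$, so every set of interventions on it except $\{*\}$ is tileable.

If a packing covers $p$, it gives truth values to the atoms $[p](X=x)$: read them off the top of the tile containing $p$.

**Lemma 2.1:** *(a) Full tilings and models in $\mathcal T_{\rm uniq}$ give the same truth assignments. (b) A packing satisfies every instance of C1–C5 whose interventions it covers.*

**Proof:** (a) In any model, the interventions solved by $s$ form a tile. Its base is the restriction of $s$ to the variables whose equations fail. Unique solvability says that these tiles form a full tiling.

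Conversely, take a full tiling. Write $s_{-X}$ for $s$ with $X$ unset, and let the equation for $X$ send $s_{-X}$ to the value of $X$ in the top of the tile containing $s_{-X}$. Each state $s$ is the top of its own tile $\langle p,s\rangle$. It satisfies the equation for $X$ iff $s_{-X}$ lies in that tile, that is, iff $p$ does not set $X$. So $s$ solves exactly the interventions in its tile.

(b) C1, C2, and C4 are immediate. Under the premise of C3, both interventions lie in one tile. Under the premise of C5, the tiles of $(p,W\leftarrow w)$ and $(p,Y\leftarrow y)$ both contain $(p,W\leftarrow w,Y\leftarrow y)$, so they coincide. Their base is then contained in $p$, so $p$ lies in the same tile. ∎

**Lemma 2.2:** *Let $P$ be a packing that covers the interventions of $\varphi$ and makes $\varphi$ false. Every proof of $\varphi$ in $\mathrm{AX}_{\rm uniq}$ uses a nonlogical axiom mentioning an intervention not covered by $P$. If every set of at most $m$ tiles of $P$ extends to a full tiling, the same holds for every $m$-local system.*

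**Proof:** Give the remaining atoms arbitrary truth values. Tautologies are true and modus ponens preserves truth, so some nonlogical axiom of the proof is false. An instance of C1–C5 with only covered interventions is true by Lemma 2.1(b). Under the additional hypothesis, a valid formula with at most $m$ interventions, all covered, is true by Lemma 2.1(a). ∎

The same reasoning applies to Halpern's system $\mathrm{AX}^+_{\rm uniq}$, which allows Boolean combinations after $[p]$. Evaluate these at the top of the tile. The proof of Lemma 2.1(b) then verifies D3 and D5, and the other axioms are immediate. So the lower bounds for $\mathrm{AX}_{\rm uniq}$ hold for that system too.

## 3 LOWER BOUNDS

The first step is to find many small experiments that are jointly impossible, but become possible when any one of a designated set is withdrawn.

An *obstruction* is a packing $\mathcal O$, all of whose bases are nonempty, such that every state extends one of the bases. A tile $\tau\in\mathcal O$ is *critical* if $\mathcal O-\{\tau\}$ extends to a full tiling.

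For each critical $\tau$, fix such a tiling $\Theta_\tau$, and let $\nu_\tau$ be its tile containing the empty intervention. Since $\nu_\tau$ is disjoint from the tiles of $\mathcal O-\{\tau\}$,

$$\text{the top of }\nu_\tau\text{ extends the base of no tile in }\mathcal O-\{\tau\}.\tag{1}$$

That top must therefore extend $\underline\tau$. Hence $\nu_\tau$ meets $\tau$, and $\tau\notin\Theta_\tau$.

**Example 3.1:** If $q\ge3$, the $q$ tiles $\{v\}$ on one variable form an obstruction. Each is critical, since it can be replaced by $\{*,v\}$.

If $q=2$, use three variables. Write $v$ for $\{v\}$, $\hat v$ for $\{*,v\}$, and juxtaposition for products. The tiles
$$1\hat1\hat0,\qquad \hat01\hat1,\qquad \hat1\hat01,\qquad 000$$
form an obstruction. The last three, together with
$$\hat1\hat0\hat0,\qquad 11\hat1,\qquad 0\hat10,\qquad 0\hat0\hat1,\qquad \hat110,$$
are pairwise disjoint and cover all 27 interventions. By cyclic symmetry, the first three tiles of the obstruction are critical.

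So for every $q\ge2$ there is an obstruction with three critical tiles of order 1. ∎

**Proposition 3.2:** *For every $c\ge3$ there are*

*(a) an obstruction on $c$ variables ($3c$ if $q=2$) with $O(qc)$ tiles, including $c$ critical tiles of order 1;*

*(b) an obstruction on at most $6(c+3)$ variables with $c^2+O(qc)$ tiles, including $c^2$ critical tiles of order 2.*

*In both, all tiles have order at most 2 if $q\ge3$, and at most 3 if $q=2$.*

**Proof:** See the appendix. ∎

An obstruction alone is easy to refute, since it leaves no solution for the empty intervention. The second step moves this contradiction to a large intervention. Let $\mathcal O$ be an obstruction on variables $\vec X$, and let $\vec Y$ be further variables, called *guards*. Critical tiles will be asserted only under interventions that also set a guard. The contradiction appears when these settings are made together.

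**Lemma 3.3:** *There are no $T\in\mathcal T_{\rm uniq}$ and intervention $y$ on $\vec Y$ such that every $\tau\in\mathcal O$ has some $g\subseteq y$ with*
$$y\subseteq T(\underline\tau\cup g)\qquad\text{and}\qquad\underline\tau\not\subseteq T(g).$$

**Proof:** Suppose otherwise. Let $s=T(y)$, choose $\tau$ with $\underline\tau\subseteq s$, and take the corresponding $g$. Both $s$ and $T(\underline\tau\cup g)$ solve $\underline\tau\cup y$, so they are equal. Thus $s$ satisfies the equations of all variables not set by $\underline\tau\cup g$. It also satisfies those of $\vec X$, since it solves $y$. Hence $s=T(g)$, which contradicts $\underline\tau\not\subseteq T(g)$. ∎

The next construction confines the failure to a chosen set $H$ of interventions on the guards. Let $\tau_k$, for $k\in K$, be distinct critical tiles. Partition the interventions on $\vec Y$ into $H$ and sets $A_k$, for $k\in K$, some possibly empty. Suppose we are given

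- a tiling of each $A_k$,
- for each $k$, a tiling $\Omega_{\tau_k}$ of the complement of $A_k$, and
- for every other $\tau\in\mathcal O$, a full tiling $\Omega_\tau$ on $\vec Y$.

Let $P$ consist of the tiles
$$\tau\times\omega\quad(\tau\in\mathcal O,\ \omega\in\Omega_\tau),\qquad\qquad\theta\times\alpha\quad(k\in K,\ \theta\in\Theta_{\tau_k}-\mathcal O,\ \alpha\text{ a tile of }A_k).$$

**Lemma 3.4:** *$P$ is a packing, and it covers every intervention whose restriction to $\vec Y$ is outside $H$. For $g\in A_k$, the state that $P$ assigns to $g$ agrees on $\vec X$ with the top of $\nu_{\tau_k}$. If $H$ is tileable, every set of fewer than $|K|$ tiles of $P$ extends to a full tiling.*

**Proof:** Fix an intervention $r$ on $\vec Y$, and list the first factors of the tiles whose second factor contains $r$. The list has no repetitions. It is $\Theta_{\tau_k}$ if $r\in A_k$, and $\mathcal O$ if $r\in H$. This proves the first two sentences.

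Given fewer than $|K|$ tiles, choose $k$ such that none has first factor $\tau_k$. Move $H$ into $A_k$, adding a tiling of $H$ to that of $A_k$. Replace $\Omega_{\tau_k}$ by the union of the tilings of the other sets $A_l$. The construction now yields a full tiling, which contains the given tiles. ∎

The last step is to write one short formula that leaves open which $y$ produces the contradiction. A proof must then deal with each $y$ separately.

**Theorem 3.5:** *Fix $q\ge2$ and let $n$ be sufficiently large. Take either*

- *$d=3$ and $m=n-6\lceil\sqrt n\,\rceil-18$, or*
- *$d=2$ and $m=\lfloor n/2\rfloor-1$, provided $q\ge3$.*

*There are a valid formula $\varphi$ of order $d$ with $O(n^2)$ atoms, and a set $\vec Y$ of $m$ variables, such that:*

*(a) In any $\mathrm{AX}_{\rm uniq}$ proof of $\varphi$, every intervention on $\vec Y$ of order at least 2 is the restriction to $\vec Y$ of an intervention in a nonlogical axiom. So the proof has at least $((q+1)^m-qm-1)/3$ lines.*

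*(b) In any proof of $\varphi$ in an $m$-local system, the same holds for every intervention that sets all of $\vec Y$. So the proof has at least $q^m/m$ lines.*

**Proof:** See the appendix. ∎

The formula $\varphi$ mentions only $O(m)$ interventions. Part (b) therefore allows a single axiom to involve a constant fraction as many experiments as the conclusion does. It also rules out a local axiomatization of small interventions on their own.

**Corollary 3.6:** *Fix $w$, and let $d=2$ if $q\ge3$ and $d=3$ if $q=2$. For sufficiently large $n$, no $w$-local system proves all valid formulas of order $d$ using only interventions of order less than $\lfloor n/2\rfloor-1$.*

The formula in Theorem 3.5 contains disjunctions, but they are not essential for an exponential bound.

**Theorem 3.7:** *Fix $q\ge2$, let $n\ge19$, and put $m=\lfloor(n-4)/5\rfloor$. There is a formula $\gamma\in\mathcal L_{\rm GP}$ of order 3 with $O(n^2)$ atoms such that $\neg\gamma$ is valid. In every proof of $\neg\gamma$ in an $m$-local system, the nonlogical axioms mention at least $2^m$ distinct interventions of order at least $m$.*

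**Proof:** See the appendix. ∎

## 4 UPPER BOUNDS

The base of the exponential in Theorem 3.5(a) cannot be raised.

**Proposition 4.1:** *Every valid formula has an $\mathrm{AX}_{\rm uniq}$ proof with $O(n^2q^2(q+1)^n)$ lines.*

**Proof:** This bounds the number of instances $\chi_1,\chi_2,\dots$ of C1–C5. If $\varphi$ is valid, Halpern's completeness theorem [1998, Theorem 3.2] makes $\chi_1\Rightarrow(\chi_2\Rightarrow\cdots\Rightarrow\varphi)$ a tautology. Apply modus ponens repeatedly. ∎

Nor can order 2 be lowered to order 1.

**Theorem 4.2:** *Every valid formula of order 1 has an $\mathrm{AX}_{\rm uniq}$ proof with $O(n^2q^3)$ lines, all of order 1.*

**Proof:** There are $O(n^2q^3)$ instances of C1–C5 of order 1. As above, it suffices to show that every truth assignment satisfying them agrees, on atoms of order 1, with a full tiling.

By C1, C2, and C4, the assignment gives a state $s$ for the empty intervention, and for each $X_i\leftarrow v$ a state $s^{i,v}$ extending it. By C3, $s^{i,v}=s$ when $v=s_i$. For $v\ne s_i$, let $B_{i,v}$ be the product with factor $\{v\}$ at $i$ and factor $\{*,s_j,s^{i,v}_j\}$ at each $j\ne i$.

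These boxes are pairwise disjoint. This is clear for boxes with the same $i$. If $B_{i,v}$ met $B_{j,w}$ with $i\ne j$, then $s^{i,v}_j=w$ and $s^{j,w}_i=v$, and C5 would give $s_i=v$.

Start with the tiling of the model with constant equations $X_i=s_i$. Each box is a union of its tiles and misses $\langle\emptyset,s\rangle$. Retile $B_{i,v}$, factor by factor, so as to include $\langle X_i\leftarrow v,s^{i,v}\rangle$. The result is the required tiling. ∎

## 5 CONCLUSION

For models with unique solutions and finite ranges, a law about interventions on three variables may be provable from Halpern's axioms only by examining $(q+1)^{n-o(n)}$ interventions. No local axioms avoid an exponential cost. With at least three values, the change from short proofs to long ones occurs exactly between single and pairwise interventions.

Two questions are left open. The first is the case of pairwise interventions on binary variables. The second is whether some local system achieves base $q$ for all short valid formulas. Theorem 3.5 forces base $q+1$ for Halpern's axioms, but only base $q$ for local systems in general.

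## A PROOFS

I first describe how to build obstructions from a given one, $\mathcal O$. Take $c$ disjoint copies of its variables, called *positions*, and regard the tiles of $\mathcal O$ as *letters*.

A *word* is a string $u\in\mathcal O^c$ with a nonempty set of *marked* positions, whose unmarked letters are critical. Its tile is the product with factor $u_i$ at marked positions and $\nu_{u_i}$ at the others. The order of this tile is the sum of the orders of the marked letters.

Let $x$ be a string of critical letters and $e$ a critical letter. The *label set* of $u$ at position $i$ is
$$\Lambda(u,i)=\begin{cases}\{u_i\}&\text{if $i$ is marked and }u_i\ne x_i,\\ \{x_i,e\}&\text{if $i$ is marked and }u_i=x_i,\\ \{x_i,u_i\}&\text{if $i$ is unmarked.}\end{cases}$$
The second case is allowed only when $e\ne x_i$. Two words are *separated* if their label sets are disjoint at some position.

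**Lemma A.1:** *The tiles of pairwise separated words are disjoint and extend to a full tiling.*

**Proof:** In $\Theta_{x_i}$, label each tile of $\mathcal O-\{x_i\}$ by itself, and label every other tile $x_i$. Let $B(u,i)$ be the union of the tiles with labels in $\Lambda(u,i)$. The boxes $\prod_iB(u,i)$ are pairwise disjoint, and each is a union of tiles of the product tiling $\prod_i\Theta_{x_i}$. So it suffices to retile each $B(u,i)$ to include the $i$th factor of the tile of $u$.

In the first case, $B(u,i)$ is that factor. Otherwise $\Lambda(u,i)=\{x_i,z\}$, where $z=e$ or $z=u_i$. Then $B(u,i)$ is the complement of the union of $\mathcal O-\{x_i,z\}$. All these excluded tiles belong to $\Theta_z$, so the rest of $\Theta_z$ tiles $B(u,i)$. It includes $\nu_z$, and it includes $x_i$ if $z\ne x_i$. ∎

**Proof of Proposition 3.2:** In each part I give a family of words such that every string of letters agrees with some word at its marked positions. Every state then extends the base of some word's tile. I also check that, after any designated word is removed, the others are pairwise separated for suitable $x$ and $e$.

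There are at least three designated words, so Lemma A.1 shows that any two tiles of the family are disjoint. It also shows that the designated tiles are critical.

(a) Start from Example 3.1, and name three critical letters of order 1 $L$, $R$, and $S$. Take these words:

- *Link $h$*, for $0\le h\le c$, is $R^hL^{c-h}$. Positions $h$ and $h+1$ are marked, when they exist.
- *Unit $(i,z)$*, for $z\notin\{L,R\}$, is $L^{i-1}zR^{c-i}$. Position $i$ is marked.

A string with a letter outside $\{L,R\}$ agrees with a unit. Any other string begins with $L$, ends with $R$, or contains $RL$, so it agrees with a link.

The designated words are the units $(k,S)$. Remove one, and put $x=R^{k-1}SL^{c-k}$ and $e=S$. Each remaining unit $(i,z)$ has $z\ne x_i$, so its label set at $i$ is $\{z\}$. There are three kinds of pairs.

*Two units.* Unit $(i,z)$ is separated from every other unit at position $i$.

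*Links $h<h'$.* If $h<k$, then at position $h+1$ the first has label set $\{L\}$, and the second a subset of $\{R,S\}$. If $h\ge k$, then at position $h'$ the second has $\{R\}$, and the first a subset of $\{L,S\}$.

*Link $h$ and unit $(i,z)$.* They are separated at $i$ unless the link is marked there and agrees with $x$. That happens in two cases. If $i=h<k$, then at position $h+1$ the link has $\{L\}$ and the unit a subset of $\{R,S\}$. If $i=h+1>k$, then at position $h$ the link has $\{R\}$ and the unit a subset of $\{L,S\}$.

(b) Start from the obstruction of part (a) with $c+3$ designated tiles, named $1,\dots,c,E_0,E_1,E_2$. Put $E_t^+=E_{t+1\bmod3}$, and put $z^+=E_0$ for each unnamed letter. Use two positions and these words:

- the *pairs* $(i,j)$, for $1\le i,j\le c$, with both positions marked;
- the *units* $(z,z^+)$ and $(z^+,z)$, for $z\notin\{1,\dots,c\}$, with only $z$ marked.

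Every string agrees with one of them. The designated words are the pairs. Remove $(k,l)$, and put $x=(k,l)$ and $e=E_0$.

Two pairs are separated at any position where they differ. Two units marked at the same position are separated there. Units $(z,z^+)$ and $(t^+,t)$ are separated unless $z=t^+$ and $t=z^+$, which never happens. A pair $(i,j)$ is separated from $(z,z^+)$ at the first position if $i\ne k$. Otherwise $j\ne l$, and they are separated at the second. The case of $(z^+,z)$ is symmetric.

The counts and orders can be read off the words. ∎

In the next two proofs, any unused variables are handled by multiplying each packing by a fixed full tiling on those variables.

**Proof of Theorem 3.5:** For $d=3$, use Proposition 3.2(b) with $c=\lceil\sqrt n\,\rceil$. For $d=2$, use part (a) with $c=m+2$. Either way we obtain an obstruction $\mathcal O$ with critical tiles $\tau_1,\dots,\tau_{m+2}$ of order $d-1$. Enough variables remain for guards $Y_1,\dots,Y_m$.

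*The formula.* Define
$$\mathrm{Fix}_{j,v}=[\underline{\tau_{m+1}}](Y_j=v)\wedge[\underline{\tau_{m+2}}](Y_j=v),$$
$$\mathrm{Test}(\tau,g)=\neg[g]\underline\tau\ \wedge\ \bigwedge_{j,v}\bigl(\mathrm{Fix}_{j,v}\Rightarrow[\underline\tau\cup g](Y_j=v)\bigr).$$
Let $\psi$ be the conjunction of $\mathrm{Test}(\tau,\emptyset)$, for $\tau\in\mathcal O-\{\tau_1,\dots,\tau_m\}$, and of
$$\mathrm{Test}(\tau_j,\emptyset)\vee\bigvee_v\bigl(\mathrm{Fix}_{j,v}\wedge\mathrm{Test}(\tau_j,Y_j\leftarrow v)\bigr),\qquad 1\le j\le m.$$
Put $\varphi=\neg\psi$. It has order $d$ and $O(n^2)$ atoms. If $T\in\mathcal T_{\rm uniq}$ satisfied $\psi$, then $y=\{Y_j\leftarrow v:T\models\mathrm{Fix}_{j,v}\}$ would contradict Lemma 3.3. So $\varphi$ is valid.

Now fix an intervention $y$ on $\vec Y$ with $|y|\ge2$. I construct a packing that satisfies $\psi$, using Lemma 3.4 with $H=\{y\}$. Let $D$ be the set of indices of the guards that $y$ sets.

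*The unset guards.* List the other guards as $Z_1,\dots,Z_t$. Split the nonempty interventions on them into $C_0$ and $C_1$, according to whether the last variable set receives a zero or a nonzero value. If $t=0$, both sets are empty.

For $t\ge1$, consider the recursive model $Z_1=0$, $Z_{i+1}=Z_i$. Grouping its tiles by whether the top has $Z_t=0$ gives tilings of $C_0\cup\{\emptyset\}$ and of $C_1$. The first includes $\langle\emptyset,\vec0\rangle$. Using $Z_1=1$ instead gives tilings of $C_0$ and of $C_1\cup\{\emptyset\}$, and the second includes $\langle\emptyset,\vec1\rangle$.

*The partition.* For $j\in D$, let $A_j$ consist of the interventions for which $j$ is the least index in $D$ with $Y_j$ not set to $y_j$. This is a product of tileable one-variable sets. For the other $j\le m$, let $A_j=\emptyset$. Finally, put
$$A_{m+1}=\{y\}\times C_1,\qquad A_{m+2}=\{y\}\times C_0.$$
These sets are tileable, and with $H$ they partition the interventions on $\vec Y$.

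*The tilings $\Omega_\tau$.*

- For $j\in D$, split the complement of $A_j$ according to whether $Y_j$ is set to $y_j$. The part where it is has a product tiling that includes $\langle Y_j\leftarrow y_j,\,y\cup\vec0\rangle$. The other part is contained in the union of the $A_i$ with $i<j$, and meets each in a product of tileable sets.
- The complement of $A_{m+1}$ is the disjoint union of two products. One is all interventions on $D$ times $C_0\cup\{\emptyset\}$. The other is all interventions on $D$ except $y$, times $C_1$. Both are tileable, and we choose a tiling that includes $\langle\emptyset,y\cup\vec0\rangle$.
- Symmetrically, tile the complement of $A_{m+2}$ so as to include $\langle\emptyset,y\cup\vec1\rangle$.
- For every remaining $\tau$, take a full tiling that includes $\langle\emptyset,y\cup\vec0\rangle$.

Let $P_y$ be the resulting packing. It covers the interventions of $\psi$, since each sets at most one guard. In $P_y$, the formula $\mathrm{Fix}_{j,v}$ holds exactly when $y$ sets $Y_j$ to $v$.

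Take $g=(Y_j\leftarrow y_j)$ if $\tau=\tau_j$ with $j\in D$, and $g=\emptyset$ for every other $\tau$. The choice of $\Omega_\tau$ makes the second conjunct of $\mathrm{Test}(\tau,g)$ true. Since $|D|\ge2$, we have $g\in A_k$ for some $k\in D$ with $\tau_k\ne\tau$. Lemma 3.4 and (1) then make the first conjunct true. Hence $P_y$ satisfies $\psi$.

Every intervention not covered by $P_y$ restricts to $y$ on $\vec Y$. Lemma 2.2 now gives (a), since each instance of C1–C5 mentions at most three interventions. If $y$ sets all the guards, then $H$ is a tile. The last sentence of Lemma 3.4 and Lemma 2.2 then give (b). ∎

**Proof of Theorem 3.7:** Use Proposition 3.2(a) to obtain $\mathcal O$ with critical tiles $\tau_0,\dots,\tau_m$ of order 1. Let $\sigma_k$ be the top of $\nu_{\tau_k}$. Add $m$ pairs of guards $(Y_{j,0},Y_{j,1})$ and a variable $M$. This uses at most $5m+4$ variables.

Let $\gamma$ be the conjunction of the following, for $1\le j\le m$ and $b\in\{0,1\}$:

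1. $[\emptyset]\sigma_1$, $[Y_{1,b}\leftarrow0]\sigma_2$, and, for $j\ge2$, $[Y_{j,b}\leftarrow0]\sigma_1$;
2. $[\underline\tau]$(all guards are 0), for $\tau\in\mathcal O-\{\tau_0,\dots,\tau_m\}$;
3. $[\underline{\tau_j},Y_{j,b}\leftarrow0]$(all guards outside pair $j$ are 0);
4. $[\underline{\tau_0}](M=0)$, and $[\underline{\tau_0},Y_{j,0}\leftarrow v,Y_{j,1}\leftarrow v'](M=1)$ for all $v,v'\ne0$.

Suppose that $T\in\mathcal T_{\rm uniq}$ satisfies $\gamma$. By item 4 and C3, each pair has a member with value 0 in $T(\underline{\tau_0})$. Let $y$ set one such member of each pair to 0. For $\tau_j$ with $j\ge1$, let $g$ be the part of $y$ on pair $j$. For every other tile, let $g=\emptyset$. Items 1–3 and (1) then contradict Lemma 3.3. So $\neg\gamma$ is valid.

Fix $\beta\in\{0,1\}^m$, and write each pair with $Y_{j,\beta_j}$ first. Let $G$ be the set of interventions on a pair that set at least one member to 0, and let $\overline G$ be its complement. Put $N=\{*,0\}\times\{*,1\}$ and $V_i=\{i,\dots,q-1\}$. Besides $N$, the following sets are tileable:
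$$\begin{aligned}
G\cap N&=\{0\}\times\{*,1\},\\
G-N&=\bigl((\{*\}\cup V_0)\times\{0\}\bigr)\cup\bigl(\{0\}\times V_2\bigr),\\
\overline G&=(\{*\}\cup V_1)^2,\\
\overline G-N&=\bigl(V_1\times\{*,1\}\bigr)\cup\bigl((\{*\}\cup V_1)\times V_2\bigr).
\end{aligned}$$

Let $H_\beta=(G\cap N)^m$ and $A_0=G^m-H_\beta$. For $j\ge1$, let $A_j$ consist of the interventions whose first pair outside $G$ is pair $j$. All of these are unions of products of the disjoint sets $G\cap N$, $G-N$, and $\overline G$, so all are tileable. Choose the tilings $\Omega_\tau$ as follows.

- For $j\ge1$, the complement of $A_j$ contains every intervention whose $j$th pair is in $G$. Tile this part by a tiling of $G$ times the tiling of the constant-zero model on the other guards. The rest is a union of products of $G$ and $\overline G$.
- In the complement of $A_0$, the interventions with no pair in $G-N$ form the set $(N\cup(\overline G-N))^m$. Tile it so as to include $N^m$. The rest consists of the interventions with some pair in $G-N$ and some pair in $\overline G$. It is a union of products of $G\cap N$, $G-N$, and $\overline G$.
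- For the remaining $\tau$, use the tiling of the constant-zero model.

Apply Lemma 3.4. To include $M$, multiply each tile, with top $s$, by the one-variable tiling that includes $\{*,f(s)\}$. Here $f(s)=1$ if some pair has no zero in $s$, and $f(s)=0$ otherwise. This operation takes packings to packings and full tilings to full tilings.

The resulting packing covers the interventions of $\gamma$. Item 1 holds because its interventions lie in $A_1$, $A_2$, and $A_1$, respectively. Items 2 and 3 hold by the choice of $\Omega_\tau$. Item 4 holds by the choice of $f$, since the top of $N^m$ has a zero in every pair.

Because $H_\beta$ is a tile, any $m$ tiles of the packing extend to a full tiling. By Lemma 2.2, some nonlogical axiom of the proof mentions an intervention whose restriction to the guards lies in $H_\beta$. The $2^m$ sets $H_\beta$ are pairwise disjoint, and their members have order at least $m$. ∎
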